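# EXPONENTIAL INEQUALITIES FOR SPATIAL PROCESSES WITHOUT COUPLING

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the exponential inequalities of Yao (2003) for bounded, zero-mean, α-mixing spatial processes. Both follow, with the original constants, from one stronger bound. The proof caps a product of quadratic factors at 1 and estimates each increment by a covariance. For stationary processes, under polynomial mixing and the usual regularity conditions, we also recover his uniform convergence rate for kernel density estimators with a weaker restriction on the bandwidth.

## 1 Introduction

The tail of a sum of bounded independent variables is estimated by factorising an exponential moment. For α-mixing variables the factorisation is only approximate. Its error involves the range of the exponential, which can be very large. The customary remedy is to group the variables into blocks, construct independent copies of the block sums, bound the coupling error, and apply a classical inequality to the copies. Bosq (1998, Theorem 1.3) did so for time series with the coupling lemma of Bradley (1983), and Yao (2003, Theorem 1) extended the argument to the plane. Rio (2017, Theorem 6.1) obtains a smaller remainder for sequences from a sharper coupling.

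This paper proves Yao's theorem without coupling. We keep his blocks, but follow the expectation of $Z\wedge1$, where $Z$ is a product of quadratic functions of the block means. Adding one block raises this expectation by at most the covariance of two bounded variables, and summing these covariances gives the result. We need neither conditional expectations nor the inequalities of Hoeffding and Bernstein. The only fact about mixing that we use is the covariance inequality for bounded variables, whose one-line proof is included. Section 2 contains this argument, for bounded zero-mean processes which need not be stationary. Section 3 applies it to density estimation for stationary processes.

Other routes avoid coupling too. Merlevède, Peligrad and Rio (2009) and Valenzuela-Domínguez, Krebs and Franke (2017) factorise the uncapped Laplace transform, and obtain bounds of a different form. Dedecker, Merlevède and Rio (2023) use Lindeberg's method, with coefficients that involve only a few future observations. One may also centre the blocks conditionally and apply the martingale inequality of Freedman (1975), controlling the drift and the conditional variances separately.

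The ingredients of our proof have precedents. Capping is a relative of the stopping argument of Ville (1939), and truncated expectations define the approximate e-variables of Ignatiadis, Wang and Ramdas (2024). Additive accumulation of α-mixing errors along a bounded product is familiar; see Panraksa (2026) for products of indicators. We have not seen these ideas combined to prove a Bernstein type inequality under α-mixing.

## 2 Exponential type inequalities

### 2.1 Mixing coefficients and covariances

Consider real random variables $X(\mathbf s)$, $\mathbf s\in Z^2$. For $A\subset Z^2$, write $\mathcal F(A)$ for the σ-algebra they generate over $A$, and put

$$\alpha(A,B)=\sup\{|P(G\cap H)-P(G)P(H)|:\ G\in\mathcal F(A),\ H\in\mathcal F(B)\}.$$

For integers $k\ge0$ and $i,j\ge1$, let $\alpha(k;i,j)$ be the supremum of $\alpha(A,B)$ over sets with $|A|\le i$ and $|B|\le j$ at Euclidean distance at least $k$. It is non-decreasing in $i$ and $j$.

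Let $U$ be $\mathcal F(A)$-measurable and $V$ be $\mathcal F(B)$-measurable, with values in intervals $I$ and $J$ of lengths $u$ and $v$. The classical covariance inequality is

$$|\mathrm{Cov}(U,V)|=\Big|\int_I\int_J \mathrm{Cov}(1_{\{U>x\}},1_{\{V>y\}})\,dy\,dx\Big|\le uv\,\alpha(A,B).\tag{1}$$

The equality follows by writing $U=\inf I+\int_I1_{\{U>x\}}dx$, and similarly for $V$.

### 2.2 The inequalities

Let $N=N_1N_2$ and $S_N=\sum_{u=1}^{N_1}\sum_{v=1}^{N_2}X(u,v)$. Fix an integer $q\ge1$ with $4q^2\le N$. With $[\cdot]$ denoting the integer part, set

$$p_i=\frac{N_i}{2q},\qquad p=p_1p_2,\qquad d=[p_1]\wedge[p_2],\qquad
\alpha_q=\begin{cases}\alpha(d;2,N),&d\ge2,\\ \alpha(d;1,N),&d\le1.\end{cases}$$

Cut $(0,N_1]\times(0,N_2]$ into the $4q^2$ blocks $((i-1)p_1,ip_1]\times((j-1)p_2,jp_2]$, $1\le i,j\le2q$. The mean over a block $B$ is

$$Y_B=\frac1p\int_BX(\lceil t_1\rceil,\lceil t_2\rceil)\,dt_1dt_2 .$$

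This is a convex combination of observations, with weights at most $1/p$, and $S_N=p\sum_BY_B$. We call the sites with positive weight the sites of $B$.

The parities of $(i,j)$ sort the blocks into four classes of $q^2$ blocks each. Two blocks of one class are separated by a gap of at least $d$ in some coordinate. Since $d$ is an integer, their sites are also at distance at least $d$.

**Theorem 1.** Suppose that $EX(\mathbf s)=0$ and $|X(\mathbf s)|\le K$ almost surely for all $\mathbf s$, where $K>0$. Let $q$ be as above and let $\sigma^2\ge\max_BEY_B^2$. Then for every $\varepsilon>0$,

$$P(|S_N|>N\varepsilon)\le8\exp\Big(-\frac{q^2\varepsilon^2}{4\sigma^2+2K\varepsilon}\Big)+48\,\frac{K\varepsilon}{2\sigma^2+K\varepsilon}\,q^2\alpha_q.\tag{2}$$

In particular, with $\nu(q)^2=2\max_BEY_B^2+K\varepsilon/2$,

$$P(|S_N|>N\varepsilon)\le8\exp\Big(-\frac{\varepsilon^2q^2}{8\{K^2\wedge\nu(q)^2\}}\Big)+44\Big(1+\frac{4K}\varepsilon\Big)^{1/2}q^2\alpha(d;[p],N).\tag{3}$$

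The two choices in the minimum in (3) give the two inequalities of Yao's Theorem 1.

**Proof.** Put $n=q^2$ and $\lambda=\varepsilon/(2\sigma^2+K\varepsilon)$, so that $\lambda K\le1$ and $\lambda\sigma^2\le\varepsilon/2$. If $|S_N|>N\varepsilon$, the block means of some class have a sum exceeding $n\varepsilon$ in absolute value. There are four classes and two signs, and $X$ may be replaced by $-X$. So (2) will follow if the means $Y_1,\dots,Y_n$ of any one class satisfy

$$P(Y_1+\dots+Y_n>n\varepsilon)\le e^{-n\lambda\varepsilon/2}+6n\lambda K\alpha_q.\tag{4}$$

Define

$$R_k=\frac{1+\lambda Y_k+\lambda^2Y_k^2}{1+\lambda^2\sigma^2},\qquad Z_0=e^{-n\lambda\varepsilon/2},\qquad Z_k=Z_{k-1}R_k .$$

Then $ER_k\le1$. Also $R_k\ge e^{\lambda Y_k-\lambda^2\sigma^2}$, because $1+x\le e^x\le1+x+x^2$ for $|x|\le1$. Hence $Z_n\ge e^{\lambda(Y_1+\dots+Y_n-n\varepsilon)}$, and the probability in (4) is at most $E(Z_n\wedge1)$.

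Let $U_k=Z_{k-1}1_{\{Z_{k-1}<1\}}$, which lies in $[0,1]$. We have

$$Z_k\wedge1\le Z_{k-1}\wedge1+U_k(R_k-1),$$

since the right side equals $Z_k$ when $Z_{k-1}<1$ and equals 1 otherwise. Taking expectations, using $ER_k\le1$ and summing, we obtain

$$E(Z_n\wedge1)\le Z_0+\sum_{k=1}^n\mathrm{Cov}(U_k,R_k).\tag{5}$$

It remains to bound the covariances. The variable $U=U_k$ depends only on the set $A$ of sites of the first $k-1$ blocks. For sites $\mathbf s,\mathbf t$ of the $k$th block, (1) gives

$$|\mathrm{Cov}\{U,X(\mathbf s)\}|\le2K\alpha_q,\qquad|\mathrm{Cov}\{U,X(\mathbf s)X(\mathbf t)\}|\le4K^2\alpha_q.\tag{6}$$

This is immediate except for the second bound when $d\le1$ and $\mathbf s\ne\mathbf t$. In that case write the covariance as $\mathrm{Cov}\{(U-EU)X(\mathbf s),X(\mathbf t)\}$ and apply (1) to $A\cup\{\mathbf s\}$ and $\{\mathbf t\}$, which are at distance at least $d$.

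Now $Y_k$ is a convex combination of the $X(\mathbf s)$, and $Y_k^2$ is a convex combination of the $X(\mathbf s)X(\mathbf t)$. Therefore

$$\mathrm{Cov}(U_k,R_k)\le(2\lambda K+4\lambda^2K^2)\alpha_q\le6\lambda K\alpha_q .$$

With (5), this proves (4), and hence (2).

For (3) we may assume $\varepsilon<K$, as the probability is zero otherwise. Take $\sigma^2=\max_BEY_B^2\le K^2$. Then $4\sigma^2+2K\varepsilon\le8\{K^2\wedge\nu(q)^2\}$ and $48\le44\sqrt5\le44(1+4K/\varepsilon)^{1/2}$. Finally $\alpha_q\le\alpha(d;[p],N)$, since $[p]\ge1$ always and $[p]\ge4$ when $d\ge2$. □

**Remark 1.** Yao's block integrals are the variables $pY_B$, and $32q^4/N^2=2/p^2$, so $\nu(q)$ is his quantity. Two points about his statement should be noted.

(a) He writes $[t_i]$ inside the integrals, where $\lceil t_i\rceil$ is needed for the blocks to add up to $S_N$. We have corrected this shift of index.

(b) He allows $q\le N_1\wedge N_2$, but defines the mixing coefficient only for positive arguments. Our range $4q^2\le N$ includes every $q$ for which his bound is defined. If $[p]=0$ and the coefficient is read as zero, the bound can fail: take all $X(\mathbf s)$ equal to a single random sign.

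**Remark 2.** When $p_1$ or $p_2$ is not an integer, a block may have more than $[p]$ sites, so coupling whole blocks does not directly yield $\alpha(d;[p],N)$. The quadratic factors avoid this difficulty, as (6) involves at most two sites of the new block.

We do not claim that the remainder in (2) is the best possible. Rio's remainder for sequences is of order $K/\varepsilon$ times the mixing coefficient. Ours is larger by a factor of the order of the exponent in (2), which is logarithmic in the application below.

## 3 Density estimation for spatial processes

### 3.1 The estimator and the conditions

In this section $\{X(\mathbf s)\}$ is strictly stationary, not necessarily bounded or centred, and has marginal density $f$. For a probability density $W$ and a bandwidth $h$, put

$$g_x(y)=\frac1hW\Big(\frac{y-x}h\Big),\qquad\widehat f(x)=\frac1N\sum_{u=1}^{N_1}\sum_{v=1}^{N_2}g_x\{X(u,v)\}.$$

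Constants denoted by $C$ may change from line to line. We assume the following, for some $\beta>4$, with limits taken as $N\to\infty$.

(C1) The ratio $N_1/N_2$ has a limit in $(0,\infty)$.

(C2) $h\to0$ and $N^{\beta-3}h^{\beta+7}(\log N)^{-(\beta+1)}\to\infty$.

(C3) $W$ is symmetric, bounded and Lipschitz.

(C4) $f$ is twice continuously differentiable, and the pairs $(X(\mathbf s),X(\mathbf t))$, $\mathbf s\ne\mathbf t$, have densities with a common bound.

(C5) $\alpha(k;2,j)\le Ck^{-\beta}$ for all $k,j\ge1$.

Yao's conditions imply these. In place of (C2) he requires $h\to0$, $\beta>5$ and $N^{\beta-5}h^{\beta+5}(\log N)^{-(\beta+1)}\to\infty$. This forces $Nh\to\infty$, and multiplying by $(Nh)^2$ gives (C2). For $h$ of order $N^{-1/5}$, condition (C2) asks for $\beta>5.5$ instead of $\beta>7.5$.

### 3.2 Bounds for means and variances

**Proposition 1.** Assume (C3)–(C5). For finitely many non-negative weights $w_{\mathbf s}$ with sum 1, and uniformly in $x$,

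$$\mathrm{Var}\Big[\sum_{\mathbf s}w_{\mathbf s}\,g_x\{X(\mathbf s)\}\Big]\le\frac Ch\max_{\mathbf s}w_{\mathbf s}.\tag{7}$$

If also $\int u^2W(u)du<\infty$, then for finite $a<b$,

$$\sup_{x\in[a,b]}|E\widehat f(x)-f(x)|\le Ch^2.\tag{8}$$

**Proof.** For any interval $I$, conditions (C4) and (C5) give

$$P\{X(\mathbf 0)\in I\}^2=\lim_{\|\mathbf t\|\to\infty}P\{X(\mathbf 0)\in I,\ X(\mathbf t)\in I\}\le C|I|^2 .$$

Thus $f$ is bounded. Let $\gamma(\mathbf t)=\mathrm{Cov}[g_x\{X(\mathbf 0)\},g_x\{X(\mathbf t)\}]$. Since $0\le g_x\le C/h$ and $\int g_x=1$, we have $\gamma(\mathbf 0)\le C/h$.

For $\mathbf t\ne\mathbf 0$, the bounds on the densities give $|\gamma(\mathbf t)|\le C$, while (1) gives $|\gamma(\mathbf t)|\le Ch^{-2}\|\mathbf t\|^{-\beta}$. The geometric mean of these bounds is $Ch^{-1}\|\mathbf t\|^{-\beta/2}$, which is summable over $Z^2\setminus\{\mathbf 0\}$ as $\beta>4$. Hence $\sum_{\mathbf t}|\gamma(\mathbf t)|\le C/h$, which implies (7).

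For $x\in[a,b]$ and all real $t$ we have $|f(x+t)+f(x-t)-2f(x)|\le Ct^2$. This follows from Taylor's formula if $|t|\le1$, and from the boundedness of $f$ otherwise. Set $t=hu$ and integrate against the symmetric density $W$ to get (8). □

### 3.3 Uniform convergence rates

**Theorem 2.** Assume (C1)–(C5), and put $r=\{\log N/(Nh)\}^{1/2}$. For finite $a<b$,

$$\sup_{x\in[a,b]}|\widehat f(x)-E\widehat f(x)|=O_p(r).\tag{9}$$

If also $\int u^2W(u)du<\infty$, then

$$\sup_{x\in[a,b]}|\widehat f(x)-f(x)|=O_p(r+h^2).\tag{10}$$

**Remark 3.** The second moment of $W$ is not among Yao's listed conditions, but his bias formula presupposes that it is finite. It cannot be dropped from (10): for independent normal observations and the Cauchy kernel, the bias at the mode is of order $h$. When $\beta>5.5$ and $h=(\log N/N)^{1/5}$, the rate in (10) is $(\log N/N)^{2/5}$.

**Proof of Theorem 2.** Condition (C2) may be rewritten as

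$$h\to0,\qquad Nr^{(\beta+1)/2}h^{-3/2}\to0.\tag{11}$$

In particular $r\to0$, and for large $N$ we have $h\ge1/N$ and $r\ge N^{-1/2}$. Choose $q=\lceil(Nr)^{1/2}\rceil$. By (C1), both $p_1$ and $p_2$ are of exact order $r^{-1/2}$. Thus $4q^2\le N$ for large $N$, and $\alpha_q\le Cr^{\beta/2}$ by (C5).

Write $\Delta(g)$ for the average of $g\{X(\mathbf s)\}-Eg\{X(\mathbf s)\}$ over the $N$ observations. Let $g$ be a function $g_x$ or a difference $g_x-g_y$, and suppose that $|g|\le M\le C/h$. The process $g\{X(\mathbf s)\}$ has mixing coefficients no larger than those of $X$. By (7), its block means have variance at most $C_0r/h$ for some constant $C_0$.

Apply (2) with $K=2M$, $\sigma^2=C_0r/h$ and $\varepsilon=Dr$. The exponent is at least $D^2\log N/\{C(1+D)\}$ in absolute value. So for a sufficiently large constant $D$,

$$P\{|\Delta(g)|>Dr\}\le8N^{-3}+C\,Mh\,Nr^{1+\beta/2}.\tag{12}$$

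We use two grids, because the remainder in (12) is small for small functions. Put $\delta_1=r^{1/2}h^{3/2}$ and $\delta_2=rh^2$. Choose $G_i\subset[a,b]$ with at most $C/\delta_i$ points, such that every point of $[a,b]$ is within $\delta_i$ of $G_i$. For $y\in G_2$, let $y'$ be a nearest point of $G_1$. Condition (C3) gives $|g_x-g_y|\le C|x-y|/h^2$, and therefore

$$\sup_{x\in[a,b]}|\Delta(g_x)|\le\max_{z\in G_1}|\Delta(g_z)|+\max_{y\in G_2}|\Delta(g_y-g_{y'})|+Cr .$$

In (12) we may take $Mh\le C$ for the first maximum, and $Mh\le C\delta_1/h$ for the second. Altogether there are at most $C/\delta_2\le CN^{5/2}$ functions. Hence the probability that either maximum exceeds $Dr$ is at most

$$CN^{-1/2}+CNr^{1+\beta/2}\Big(\frac1{\delta_1}+\frac{\delta_1}{h\delta_2}\Big)\le CN^{-1/2}+CNr^{(\beta+1)/2}h^{-3/2}.$$

This tends to zero by (11). Since $\Delta(g_x)=\widehat f(x)-E\widehat f(x)$, we have proved (9). Adding (8) gives (10). □

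## References

1. Bosq, D. (1998). *Nonparametric Statistics for Stochastic Processes* (2nd edition). Springer, New York.
2. Bradley, R.C. (1983). Approximation theorems for strongly mixing random variables. *Michigan Math. J.* **30**, 69–81.
3. Dedecker, J., Merlevède, F. and Rio, E. (2023). Deviation inequalities for dependent sequences with applications to strong approximations. arXiv:2307.02255.
4. Freedman, D.A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3**, 100–118.
5. Ignatiadis, N., Wang, R. and Ramdas, A. (2024). Asymptotic and compound e-values: multiple testing and empirical Bayes. arXiv:2409.19812.
6. Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V*, IMS Collections **5**, 273–292.
7. Panraksa, C. (2026). Finite-sample Borel–Cantelli inequalities under mixing conditions. arXiv:2604.23791.
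8. Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, Berlin.
9. Valenzuela-Domínguez, E., Krebs, J.T.N. and Franke, J.E. (2017). A Bernstein inequality for spatial lattice processes. arXiv:1702.02023.
10. Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars, Paris.
11. Yao, Q. (2003). Exponential inequalities for spatial processes and uniform convergence rates for density estimation. In *Development of Modern Statistics and Related Topics*, H. Zhang and J. Huang (eds.). World Scientific, Singapore.
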